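# A Short Proof of Linear Convergence for the Restarted Primal-Dual Hybrid Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The restarted primal-dual hybrid conjugate gradient (PDHCG) method of Huang, Zhang, Li, Ge, Liu and Ye solves convex quadratic programs (QP) with inexact proximal steps computed by conjugate gradients (CG). Its linear convergence was established by two long and separate arguments, one for a fixed number of CG steps and one for an adaptive tolerance. We derive both results from a single one-step inequality. Each stopping rule enters only through a short verification of the same error bound, and the only external result needed is the classical energy-norm estimate for CG. The step sizes, the number of CG steps, the radii, the rate $e^{-n}$ and the order of complexity are those of the original theorems. One numerical hypothesis in each theorem needs a correction, since we show by example that neither statement holds with its printed constants.

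## 1 Introduction

We study the convex quadratic program

$$
\min_{x\in\mathbb R^\ell}\ \tfrac12x^TQx+c^Tx\qquad\text{s.t.}\quad Ax\le b, \tag{1}
$$

where $Q\succeq0$ and $0\ne A\in\mathbb R^{m\times\ell}$. We assume that it has an optimal solution.

Large instances of (1) are often solved by restarted versions of the primal-dual hybrid gradient (PDHG) method [2]. Restarting gives linear convergence for linear programs [3] and, more generally, whenever the smoothed duality gap grows quadratically [4]. Lu and Yang [5] verified this growth for QP and analyzed an accelerated method that linearizes the objective. PDHCG [1] keeps the quadratic term in the primal subproblem and applies CG to it. The main result of [1], stated there as Theorems 1 and 2, is that linear convergence survives the inexactness. The influence of $\|Q\|$ on the restart frequency is exponentially damped under the fixed stopping rule and disappears under the adaptive one. All references to [1] concern its arXiv version.

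Several analyses of inexact PDHG are available. Rasch and Chambolle [6] allow decaying errors, Alves, Lorenz and Naldi [7] allow relative errors, and Liu, Xu and Yin [8] obtain a relative error from a fixed number of inner steps. Lu and Yang [9] prove the ergodic rate for constant step sizes in four lines and extend it to inexact steps on a bounded domain. The closest later work is that of Li et al. [10] on conic QP. They first analyze exact PDHG with constant step sizes and then treat the inexact orbit as a perturbation of the exact one.

This paper makes three contributions. First, we give one argument for both stopping rules, covering both constant and increasing step sizes. Second, we obtain a wider range for the adaptive tolerance parameter, of order $K^{-3/2}$ instead of $K^{-2}$, where $K$ is the restart frequency. Third, we identify and repair two incorrect numerical hypotheses in the original statements.

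Section 2 describes the method and the idea of the proof. Section 3 states the theorems, and Section 4 concludes. The proofs are in Appendices A–C and the counterexamples are in Appendix D.

## 2 The Restarted PDHCG Method

### 2.1 The Iteration and Its Stopping Rules

The Lagrangian of (1) is

$$
\mathcal L(x,y)=\tfrac12x^TQx+c^Tx+y^T(Ax-b),\qquad z=(x,y)\in\mathcal Z=\mathbb R^\ell\times\mathbb R^m_+ .
$$

Its saddle points form a nonempty closed convex set $\mathcal Z^*$.

> **Algorithm 1 (Restarted PDHCG).** Given $z^{0,0}\in\mathcal Z$, repeat the following for $n=0,1,\dots$
>
> 1. Set $z^0=z^{n,0}$ and $x^{-1}=x^0$.
> 2. For $k=0,\dots,K-1$, compute
> $$y^{k+1}=\big[y^k+\sigma_k\big(A(x^k+\theta_k(x^k-x^{k-1}))-b\big)\big]_+,$$
> $$x^{k+1}\approx x_*^{k+1}:=\arg\min_x\ \mathcal L(x,y^{k+1})+\tfrac1{2\tau_k}\|x-x^k\|^2,$$
> where $x^{k+1}$ is obtained by CG started at $x^k$.
> 3. Restart at $z^{n+1,0}=\tilde z:=\frac1S\sum_{k<K}\sigma_kz^{k+1}$, where $S=\sum_{k<K}\sigma_k$.

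This is the iteration analyzed in the appendices of [1]. The pseudocode there lists the primal step first, but the proofs and the definition of the first tolerance take the dual step first. The printed averaging parameter $\beta_k=k$ cannot be used at $k=0$. The proofs in [1] use the plain mean for the adaptive rule and, for the fixed rule, a recursion whose solution is $\beta_k=(k+2)/2$. Both give the average in step 3.

**CG stopping rules.** Put $M_k=I+\tau_kQ$, $\delta_k=x^{k+1}-x_*^{k+1}$ and $\|u\|_M^2=u^TMu$.

*PDHCG-fixed* runs $N$ CG steps on each subproblem. Let $\gamma<1$ be an upper bound for all the rates $(\sqrt{\kappa_k}-1)/(\sqrt{\kappa_k}+1)$, where $\kappa_k$ is the condition number of $M_k$. Since $\kappa_k$ is nondecreasing in $\tau_k$, the rate $\gamma_K$ of the last subproblem, used in [1], is such a bound. The classical CG estimate [11, Theorem 3.1.1] gives

$$
\|\delta_k\|_{M_k}\le2\gamma^N\|x^k-x_*^{k+1}\|_{M_k}. \tag{2}
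$$

*PDHCG-adaptive* uses a constant step $\tau$ and a parameter $\zeta>0$. It stops CG once

$$
\|\delta_k\|\le\frac{\zeta}{1+\tau\|Q\|}\Big(\|y^1-y^0\|+\sum_{i<k}\|z^{i+1}-z^i\|\Big). \tag{3}
$$

The right side is the recursively defined tolerance $\varepsilon^{k+1}$ of [1], written out.

### 2.2 Motivation and Advantages over Earlier Proofs

**No coupling terms.** Much of the work in [1] goes into carrying bilinear terms in $A$ from one step to the next. The usual remedy is a norm containing $A$ [9, 10], but that norm changes with the step sizes. We instead follow the shifted dual variable $y^{k+1}+\sigma_kA(x^{k+1}-x^k)$. For constant steps this is the form of PDHG in Latafat and Patrinos [12], used by Fercoq [4], and the resulting estimate is of the hybrid proximal extragradient type [13]. The shift works equally well for the increasing steps of PDHCG-fixed, in one fixed diagonal norm.

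**One error bound for both rules.** We keep the negative terms of the one-step inequality, including the curvature term in $Q$, and let them absorb the CG errors. What remains over a whole inner loop is at most a quarter of the largest squared distance from an iterate to the comparison point. Taking a maximum, as is customary for inexact proximal methods [14], then gives both boundedness and the gap estimate.

Thus we need no bounded domain, unlike [9]. We also need no exact reference orbit or perturbation lemma, unlike [10]. The error hypothesis of [10] is relative to the distance to $\mathcal Z^*$, and it would still have to be verified for the two rules above.

## 3 Convergence Analysis

We use the progress measures of [4], normalized as in [1].

**Definition 1 (Gap and smoothed gap).** For $z,\hat z,\dot z\in\mathcal Z$ and $\xi>0$, let

$$
\operatorname{Gap}(z,\hat z)=\mathcal L(x,\hat y)-\mathcal L(\hat x,y),\qquad
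G_\xi(z,\dot z)=\max_{\hat z\in\mathcal Z}\big\{\operatorname{Gap}(z,\hat z)-\xi\|\hat z-\dot z\|^2\big\}.
$$

**Definition 2 (Quadratic growth).** Quadratic growth holds on a set $B$ with parameter $\alpha_\xi>0$ if

$$
G_\xi(z,z^*)\ge\alpha_\xi\operatorname{dist}^2(z,\mathcal Z^*)\qquad\text{for all }z\in B\cap\mathcal Z,\ z^*\in\mathcal Z^*.
$$

Write $d_n=\operatorname{dist}(z^{n,0},\mathcal Z^*)$, and let $B_R(z^{0,0})$ be the closed ball of radius $R$ about $z^{0,0}$.

### 3.1 The Fixed Stopping Strategy

**Theorem 1 (Convergence of PDHCG-fixed).** Let $\gamma^N\le1/K$, that is, $N\ge\log_\gamma\frac1K$. Assume that, for some $\xi>0$, quadratic growth holds on $B_R(z^{0,0})$ with $R=\frac{2}{1-1/e}d_0$. Take

$$
\theta_k=\frac k{k+1},\qquad \tau_k=\frac{k+1}{2(\gamma^N\|Q\|+K\|A\|)},\qquad \sigma_k=\frac{k+1}{2K\|A\|},
$$

$$
K\ge\max\Big\{\frac{16\|A\|}{\xi},\ \frac{32e^2\|A\|}{\alpha_\xi},\ \frac{\gamma^N\|Q\|}{\|A\|},\ 123\Big\}. \tag{4}
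$$

Then $z^{n,0}$ converges to a point of $\mathcal Z^*$, and for every $n$:

1. $\|z^{n,0}-z^{0,0}\|\le R$;
2. $d_n\le(2e)^{-n}d_0\le e^{-n}d_0$.

The hypotheses differ from those of [1, Theorem 1] only in the absolute constants of (4). The printed bound has $4$ and $4e^2$ in place of $16$ and $32e^2$, and it has no term $123$. It also has two square-root terms, which are geometric means of the other terms and are therefore redundant. Example 1 in Appendix D shows that the theorem is false with the printed constants. We do not claim that ours are optimal.

The term $123$ is usually redundant too. If $d_0>0$, it follows from the first two terms unless (1) is solved by an unconstrained minimizer (see the end of Appendix C).

### 3.2 The Adaptive Stopping Strategy

**Theorem 2 (Convergence of PDHCG-adaptive).** Let CG be stopped by (3), with $\zeta\le\frac1{4K^{3/2}}$. Assume that, for some $\xi>0$, quadratic growth holds on $B_R(z^{0,0})$ with $R=\frac3{1-1/e}d_0$. Take $\theta_k=1$, $\sigma_k=\tau_k=\frac1{2\|A\|}$ and

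$$
K\ge\max\Big\{\frac{4\|A\|}\xi,\ \frac{2e^2\|A\|}{\alpha_\xi}\Big\}.
$$

Then $z^{n,0}$ converges to a point of $\mathcal Z^*$, and for every $n$:

1. $\|z^{n,0}-z^{0,0}\|\le R$;
2. $d_n\le e^{-n}d_0$.

All constants are those of [1, Theorem 2], except for the range of $\zeta$. The printed range evaluates to $\zeta\le\|A\|/(4K^2)$. It is not invariant under rescaling of the data, and Example 2 shows that it is insufficient when $\|A\|$ is large.

The factor $\|A\|$ arises because a factor $1/\tau$ is omitted from the error term of the primal optimality condition in [1, Appendix A]. Restoring it gives $\zeta\le1/(8K^2)$, which Theorem 2 always covers. Theorem 2 also covers the printed range whenever $\|A\|\le\sqrt K$, in particular under the normalization $\|A\|\le1$.

## 4 Conclusion

Both convergence theorems for PDHCG follow from one telescoping inequality and one bound on the accumulated error. The proof uses CG only through (2) or (3), so it applies to any inner solver satisfying either estimate. It also explains the term $\gamma^N\|Q\|$ in the primal step size: this term is used only at the first step after each restart.

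## Appendix A. Proofs common to both strategies

In both theorems $\sigma_k$ is nondecreasing, and

$$
\sigma_k\|A\|\le\tfrac12,\qquad \theta_k\sigma_k=\sigma_{k-1}\ \ (k\ge1),\qquad \sigma_k/\tau_k=\mu\ge1,
$$

with $\mu$ independent of $k$. This appendix uses no other property of the parameters.

Let $|z|^2=\mu\|x\|^2+\|y\|^2$, with inner product $\langle\cdot,\cdot\rangle_\mu$. Within one inner loop, define the shifted iterates $s^k=(x^k,v^k)$ by

$$
v^0=y^0,\qquad v^{k+1}=y^{k+1}+\sigma_kA(x^{k+1}-x^k).
$$

Put $p_k=|z^{k+1}-s^k|$. Then

$$
|s^{k+1}-z^{k+1}|\le\tfrac12\|x^{k+1}-x^k\|\le\tfrac12p_k. \tag{5}
$$

Given a comparison point $x$, write

$$
u_k=x^{k+1}-x,\qquad q_k=\tau_ku_k^TQu_k,\qquad U(x)=\max_{0\le k\le K}\|x^k-x\|.
$$

**Lemma 1 (One step).** For every $z=(x,y)\in\mathcal Z$,

$$
2\sigma_k\operatorname{Gap}(z^{k+1},z)\le|s^k-z|^2-|s^{k+1}-z|^2+E_k(x),
$$

where $E_k(x)=\mu\big(2\langle M_k\delta_k,u_k\rangle-q_k\big)-\frac34p_k^2$.

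*Proof.* The point $y^{k+1}$ is the projection onto $\mathbb R^m_+$ of

$$
v^k+\sigma_k(Ax^k-b)=y^{k+1}+(v^k-v^{k+1})+\sigma_k(Ax^{k+1}-b).
$$

The projection inequality therefore gives

$$
\sigma_k\big(\mathcal L(x^{k+1},y)-\mathcal L(z^{k+1})\big)\le\langle v^k-v^{k+1},y^{k+1}-y\rangle .
$$

Optimality of $x_*^{k+1}$ gives $\tau_k\nabla_x\mathcal L(z^{k+1})=x^k-x^{k+1}+M_k\delta_k$. Since $\mathcal L$ is quadratic in $x$,

$$
\tau_k\big(\mathcal L(z^{k+1})-\mathcal L(x,y^{k+1})\big)=\langle x^k-x^{k+1}+M_k\delta_k,u_k\rangle-\tfrac12q_k .
$$

Adding these two relations with weights $2$ and $2\mu$ yields

$$
2\sigma_k\operatorname{Gap}(z^{k+1},z)\le2\langle s^k-s^{k+1},z^{k+1}-z\rangle_\mu+\mu\big(2\langle M_k\delta_k,u_k\rangle-q_k\big).
$$

The first term on the right equals $|s^k-z|^2-|s^{k+1}-z|^2+|s^{k+1}-z^{k+1}|^2-p_k^2$. Now apply (5). ∎

Appendices B and C show that both stopping rules satisfy

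$$
\sum_{k<j}E_k(x)\le\frac\mu4\,U(x)^2\qquad\text{for all }x\text{ and all }j\le K. \tag{E}
$$

**Lemma 2 (One inner loop).** Assume (E) and $\xi\ge2\mu/S$. Let $z^*\in\mathcal Z^*$ and $d=\|z^0-z^*\|$. Then

$$
G_\xi(\tilde z,z^*)\le\frac\mu S\,d^2,\qquad
\|\tilde z-z^*\|\le Cd,\quad\text{where } C=\frac2{\sqrt3}\Big(\sqrt\mu+\frac1{2\|A\|S}\Big).
$$

*Proof.* Sum Lemma 1 over $k<j$ and use (E):

$$
2\sum_{k<j}\sigma_k\operatorname{Gap}(z^{k+1},z)+|s^j-z|^2\le\mu\|z^0-z\|^2+\frac\mu4U(x)^2. \tag{6}
$$

First take $z=z^*$, so that the gaps are nonnegative. The quantity $D=\max_{0\le j\le K}|s^j-z^*|$ satisfies $\mu U(x^*)^2\le D^2$. Hence $D^2\le\mu d^2+D^2/4$, which gives

$$
D\le\tfrac2{\sqrt3}\sqrt\mu\,d,\qquad U(x^*)\le\tfrac2{\sqrt3}\,d. \tag{7}
$$

Next take any $z\in\mathcal Z$ and put $t=\|z-z^*\|$. By (6) with $j=K$, (7), and convexity of $\operatorname{Gap}(\cdot,z)$,

$$
\frac{2S}\mu\operatorname{Gap}(\tilde z,z)\le(d+t)^2+\tfrac14\big(\tfrac2{\sqrt3}d+t\big)^2
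\le\big(\tfrac32d^2+3t^2\big)+\big(\tfrac49d^2+t^2\big)\le2d^2+4t^2 .
$$

Since $\xi\ge2\mu/S$, the first claim follows.

Finally, the average $\tilde s=S^{-1}\sum_k\sigma_ks^{k+1}$ is within Euclidean distance $D$ of $z^*$. It differs from $\tilde z$ only in the dual component, by

$$
\frac1SA\sum_{k<K}\sigma_k^2(x^{k+1}-x^k)=\frac1SA\sum_{k<K}(\sigma_k^2-\sigma_{k-1}^2)(x^K-x^k),\qquad\sigma_{-1}:=0 .
$$

This vector has norm at most $2\|A\|\sigma_{K-1}^2U(x^*)/S\le U(x^*)/(2\|A\|S)$. The second claim now follows from (7). ∎

The last step is the restart induction of [3–5]. We track the projections of the iterates, which gives a smaller radius.

**Lemma 3 (Restarts).** Assume (E) in every inner loop and quadratic growth on $B_R(z^{0,0})$. Suppose that, for some $\rho\in(0,1)$,

$$
\xi\ge\frac{2\mu}S,\qquad\alpha_\xi\ge\frac\mu{\rho^2S},\qquad R\ge\Big(1+\frac C{1-\rho}\Big)d_0 .
$$

Then $z^{n,0}\in B_R(z^{0,0})$ and $d_n\le\rho^nd_0$ for all $n$, and $z^{n,0}$ converges linearly to a point of $\mathcal Z^*$.

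*Proof.* Let $z_i^*$ be the Euclidean projection of $z^{i,0}$ onto $\mathcal Z^*$. Projections are nonexpansive, so Lemma 2 gives

$$
\|z_{i+1}^*-z_i^*\|\le\|z^{i+1,0}-z_i^*\|\le Cd_i. \tag{8}
$$

Suppose $d_i\le\rho^id_0$ for $i\le n$. The path $z^{0,0},z_0^*,\dots,z_n^*,z^{n+1,0}$ has length at most $d_0+C\sum_{i\le n}d_i\le R$. Quadratic growth therefore applies at $z^{n+1,0}$, and

$$
\alpha_\xi d_{n+1}^2\le G_\xi(z^{n+1,0},z_n^*)\le\frac\mu Sd_n^2\le\alpha_\xi\rho^2d_n^2 .
$$

This completes the induction. By (8), the points $z_n^*$ converge to some $z^\infty\in\mathcal Z^*$, and $\|z^{n,0}-z^\infty\|\le\rho^nR$. ∎

## Appendix B. Proof for adaptive CG

*Proof of Theorem 2.* Here $\mu=1$ and $S=K/(2\|A\|)$. To verify (E), fix $j\le K$ and let $P=(\sum_{k<j}p_k^2)^{1/2}$.

We have $\|y^1-y^0\|\le p_0$. By (5), $\|z^{i+1}-z^i\|\le p_i+\frac12p_{i-1}$, where $p_{-1}=0$. So for $k<j$, rule (3) gives

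$$
\|M_k\delta_k\|\le\zeta\Big(p_0+\tfrac32\sum_{i<k}p_i\Big)\le\zeta\big(1+\tfrac32\sqrt k\big)P .
$$

The AM–GM inequality gives $K\le\frac32K^{1/2}+\frac16K^{3/2}$. Therefore

$$
\sum_{k<j}\|M_k\delta_k\|\le\zeta\big(K+\tfrac32(K-1)\sqrt K\big)P\le\tfrac53\zeta K^{3/2}P\le\tfrac5{12}P .
$$

Dropping the terms $-q_k\le0$, we obtain (E):

$$
\sum_{k<j}E_k(x)\le\tfrac56P\,U(x)-\tfrac34P^2\le\tfrac{25}{108}U(x)^2\le\tfrac14U(x)^2 .
$$

Now apply Lemma 3 with $\rho=1/e$. Its first two conditions are exactly the two assumed bounds on $K$. The third holds because $C\le4/\sqrt3<2+1/e$. ∎

## Appendix C. Proof for fixed CG

*Proof of Theorem 1.* Put $h=\gamma^N\le1/K\le1/123$. Since $h\|Q\|\le K\|A\|$, we have

$$
\mu\le2,\qquad h\tau_0\|Q\|\le\tfrac14,\qquad S=\frac{K+1}{4\|A\|}.
$$

Let $\Delta_k=x^{k+1}-x^k$. By (2), $\|\delta_k\|_{M_k}\le2h(\|\Delta_k\|_{M_k}+\|\delta_k\|_{M_k})$. Hence

$$
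\|\delta_k\|_{M_k}\le\omega\|\Delta_k\|_{M_k},\qquad\text{where }\omega=\frac{2h}{1-2h},\quad\omega^2\le4.14\,h^2 .
$$

Set $\nu_0=3/(4\|M_0\|)$, set $\nu_k=1/7$ for $k\ge1$, and let $\lambda_k=\omega^2/\nu_k$. Young's inequality in the $M_k$-norm gives

$$
2\langle M_k\delta_k,u_k\rangle\le\nu_k\|\Delta_k\|_{M_k}^2+\lambda_k\big(\|u_k\|^2+q_k\big). \tag{9}
$$

For $k=0$, the first term on the right is at most $\frac34\|\Delta_0\|^2$. For $k\ge1$ we have $\Delta_k=u_k-u_{k-1}$ and $\tau_k\le2\tau_{k-1}$, so

$$
\|\Delta_k\|_{M_k}^2\le\|\Delta_k\|^2+2q_k+4q_{k-1}.
$$

It follows that $\sum_{k<j}\nu_k\|\Delta_k\|^2_{M_k}\le\sum_{k<j}\big(\frac34\|\Delta_k\|^2+\frac67q_k\big)$. Summing (9) and using $p_k^2\ge\mu\|\Delta_k\|^2$, we get

$$
\frac1\mu\sum_{k<j}E_k(x)\le\sum_{k<j}\Big(\lambda_k\|u_k\|^2+\big(\lambda_k-\tfrac17\big)q_k\Big).
$$

Now $\lambda_0\le4.14\,(\frac43h^2+\frac h3)$, and $\lambda_k\le4.14\cdot7h^2$ for $k\ge1$. Thus every $\lambda_k$ is less than $\frac17$, and

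$$
\sum_{k<K}\lambda_k\le4.14\Big(7Kh^2+\frac h3\Big)\le\frac{30.36}K<\frac14 .
$$

This proves (E).

Apply Lemma 3 with $\rho=1/(2e)$. Since $\mu/S\le8\|A\|/K$, its first two conditions follow from (4). For the third, $C\le\frac2{\sqrt3}(\sqrt2+\frac1{62})<1.66$, so

$$
1+\frac C{1-\rho}<3.1<\frac2{1-1/e}.\qquad ∎
$$

**Remark (the term 123).** Suppose $d_0>0$ and that some constraint $i$ with a nonzero row is active at $z_0^*=(x^*,y_0^*)$. If there is no such constraint, then $x^*$ is an unconstrained minimizer.

Increase the $i$-th entry of $y_0^*$ slightly. This gives a nonoptimal point $z=(x^*,y)$ in $B_R(z^{0,0})$. Since $\mathcal Z^*$ is a product set, the projection of $z$ has the form $z^*=(x^*,y^*)$. Both $y$ and $y^*$ are orthogonal to $Ax^*-b$, so

$$
\operatorname{Gap}(z,\hat z)\le-(y-y^*)^TA(\hat x-x^*),\qquad G_\xi(z,z^*)\le\frac{\|A\|^2}{4\xi}\|z-z^*\|^2 .
$$

Hence $\xi\alpha_\xi\le\|A\|^2/4$. Multiplying the first two bounds in (4) then gives $K^2\ge2048e^2>123^2$.

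## Appendix D. Counterexamples to the printed constants

These examples are not used in the proofs above. Both are based on the scalar problem $\min\{-ax:ax\le0\}$ with $a>0$. Its Lagrangian is $ax(y-1)$ and its unique saddle point is $z^*=(0,1)$. Direct maximization gives

$$
G_\xi(z,z^*)=\frac{a^2}{4\xi}\|z-z^*\|^2\qquad\text{whenever }1+\frac{ax}{2\xi}\ge0. \tag{10}
$$

**Example 1 (Fixed rule).** For large $K$, put $a=16\sqrt2/K$ and consider

$$
\min\ -ax_1+\tfrac q2x_2^2\qquad\text{s.t.}\quad ax_1\le0,\quad x_2\le1 .
$$

Here $\|A\|=1$, $x^*=(0,0)$ and $y^*=(1,0)$. Start at $x^0=(d_0,0)$ and $y^0=y^*$, with $d_0=1/20$.

Let $\gamma(q)$ be the CG rate for the condition number $1+q/4$. Choose $N$ with $\gamma(K^2)^N\le1/K$. By continuity there is $q\ge K^2$ with $q\,\gamma(q)^N=K$. For $\gamma=\gamma(q)$ we then have $\gamma^N\le1/K$, $\tau_k=\sigma_k/2$ and $\tau_{K-1}=1/4$. In particular, $\gamma$ is the rate of the last subproblem.

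Take $\xi=4/K$. The smoothed gap is a sum over the two blocks. The first summand is given by (10), and the second is at least $\frac q2x_2^2+y_2$. So quadratic growth holds on $B_R(z^{0,0})$ with $\alpha_\xi=32/K$. As $4e^2<32$, all the printed conditions on $K$ in [1, Theorem 1] hold.

The second block never moves, so CG is exact after one step. Put $h_k=a\sigma_k$, so that $h_k=O(1/K)$ and $\sum_kh_k\to4\sqrt2$. While the projection in the first block is inactive, one step multiplies $(x_1^k,v_1^k-1)^T$ by

$$
I+h_k\begin{pmatrix}0&-1/2\\1&0\end{pmatrix}+O(h_k^2).
$$

It follows that, uniformly in $k\le K$,

$$
y_1^k-1=\sqrt2\,d_0\sin(4k^2/K^2)+O(1/K).
$$

This also confirms that the projection stays inactive. Averaging gives

$$
\frac{\tilde y_1-1}{d_0}\longrightarrow\sqrt2\int_0^12u\sin(4u^2)\,du=\frac{\sqrt2\,(1-\cos4)}4>0.58 .
$$

Thus $d_1>d_0/e$ for large $K$. Uniform averaging fails as well, since the limit is then $\sqrt2\int_0^1\sin(4u^2)\,du>0.56$.

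**Example 2 (Adaptive rule).** Take the scalar problem with

$$
a=512,\qquad z^{0,0}=(\tfrac1{10},1),\qquad\xi=128,\qquad K=16,\qquad\zeta=\tfrac12=\frac{\|A\|}{4K^2}.
$$

By (10), quadratic growth holds on $B_R(z^{0,0})$ with $\alpha_\xi=512$. All the printed conditions on $K$ and $\zeta$ in [1, Theorem 2] are satisfied.

If $x^0=\dots=x^k=\frac1{10}$, then $y^{k+1}=1+\frac{k+1}{20}$ and $|x^k-x_*^{k+1}|=\frac{k+1}{40}$. The tolerance in (3) is also $\frac{k+1}{40}$, so the stopping test accepts the starting point $x^{k+1}=x^k$. By induction the primal variable never moves, and $d_1\ge d_0$.
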